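# Monotone Elimination for Nonconvex Equations With Application to Maximal Solutions of Elliptic Difference Equations

Claude

*Autonomous unpublished manuscript*

## Contents

1. Introduction
2. Nonnegative Matrices and Selections
3. Regularity and the Variation of Pivots
4. The Elimination Process
5. Convergence Theorems
6. Application to Mildly Nonlinear Equations
7. Lower Bounds and a Dichotomy

## Abstract

We study systems $Fx=0$ of $n$ equations on a box whose extreme corners are a subsolution and a supersolution. The $i$th equation is nonincreasing in every unknown except the $i$th. Without assuming convexity, uniqueness or nonsingularity, we seek an upper bound for the maximal solution whose residual lies between $0$ and $\varepsilon$.

Suppose $F$ is analytic on the cells of a rectangular subdivision and its off-diagonal derivatives satisfy a nondegeneracy condition. For fixed regularity constants we then find such a bound in $(n\log(1/\varepsilon))^{O(\log 2n)}$ operations and evaluations. The nondegeneracy condition is automatic for mildly nonlinear systems. If their nonlinearities have only $k$ bounded derivatives, the cost gains a factor $\varepsilon^{-1/k}$, and this exponent is optimal. For the five-point analogue of $\Delta u=\varphi(u,u_s,u_t)$ on a square, with $\varphi$ analytic with bounded first derivatives and $h$ small, the cost is polynomial in $1/h$ and $\log(1/\varepsilon)$, with an absolute exponent.

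In contrast, the classical subinverse iterations may need order $\varepsilon^{-1/2}$ steps, and approximating the maximal solution itself is NP-hard. For networks with a polynomial conduction law, testing approximate solvability of $Fx\le0$ is quasi-polynomial if the law is nondegenerate and NP-hard otherwise.

## 1. Introduction

Ortega and Rheinboldt [10], extending work of Kantorovich [7] and of Greenspan and Parter [6], gave a general theory of iterations that decrease monotonically to the maximal solution of a system $Fx=0$. For order-convex $F$ their class includes Newton's method. Without convexity it still converges to the maximal solution, but it carries no bound on the work. This paper shows that the maximal solution can be bounded to high precision without convexity, and identifies a condition on which this depends.

We normalize the order interval to $[0,1]^n$ and write $e=(1,\dots,1)$. We assume that $F=(f_1,\dots,f_n)$ is Lipschitz and *off-diagonally antitone* [13], that is, $f_i$ is nonincreasing in $x_j$ for $j\ne i$. A point $z$ with $Fz\le0$ is a *subsolution*. If

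$$F0\le 0\le Fe, \tag{1.1}$$

then $x-Fx/M$ is an isotone self-map of the box for large $M$. Hence there is a maximal solution $y^*$, and it dominates all subsolutions. We ask for a point $y$ with

$$y^*\le y,\qquad 0\le Fy\le\varepsilon e. \tag{1.2}$$

This is what a monotone iteration delivers when it is stopped by a residual test. Such a $y$ lies between $y^*$ and the greatest solution of $Fx\le\varepsilon e$.

To my knowledge, the previous general bounds for (1.2) are either polynomial in $1/\varepsilon$, as for simple iteration (see [5]), or exponential in $n$, as for the methods of real algebraic geometry [1]. The high-precision results of Esparza, Kiefer and Luttenberger [4], of Stewart, Etessami and Yannakakis [15], and of Koehler [8] rest on convexity. Recent work [2], [16] has led to a quasi-polynomial algorithm for finding *some* fixed point of an isotone map on a grid. That does not give the first inequality in (1.2): for general isotone maps, the extremal fixed points are NP-hard to find even in one dimension [5, Proposition 2.1].

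Our main result, Theorem 5.1, achieves (1.2) at quasi-polynomial cost in $n$ and $\log(1/\varepsilon)$. It holds for all piecewise analytic maps with nondegenerate coupling, in the sense of Definition 3.1. The map need not be algebraic and is accessed only through its values. The method is recursive nonlinear elimination (compare [9]), alternated with nonlinear Gauss-Seidel steps. The idea of eliminating a large, weakly coupled set of unknowns comes from linear Laplacian solvers [3]. The main new difficulty is that the pivots may vanish or change sign, at places that move as the other unknowns move.

Section 2 contains two lemmas on nonnegative matrices, and Section 3 bounds the variation of a pivot. The process is described in Section 4, and the main theorem is proved in Section 5. Section 6 treats mildly nonlinear systems and obtains a polynomial bound for boundary value problems of the type considered in [10]. Section 7 shows that neither the residual formulation nor the nondegeneracy condition can be dropped, unless NP has quasi-polynomial algorithms. The exponents in our bounds are large, and we do not settle whether the general problem can be solved in polynomial time.

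Throughout, inequalities and absolute values are componentwise, $\|\cdot\|$ is the maximum norm, and $\rho$ is the spectral radius. The map $F$ is given by a routine that returns $Fx$, at a rational point $x$, to $k$ binary places. *Cost* counts bit operations, and a call of the routine is charged $k$ plus the length of $x$. All our calls have polynomial size, and all algorithms are deterministic.

## 2. Nonnegative Matrices and Selections

**Definition 2.1:** Let $K\ge0$ be an $n\times n$ matrix with zero diagonal, and let $\Lambda\ge2$ be an integer. A *$\Lambda$-selection* for $K$ is either

(a) a vector $v\ge0$, $v\ne0$, with $Kv\ge(1+1/\Lambda)v$, or

(b) a nonempty index set $E$ with $\rho(K_{EE})\le1-1/\Lambda$.

A vector of type (a) exists exactly when $\rho(K)\ge1+1/\Lambda$. For rational $K$, linear programming finds one, or shows that there is none, in polynomial time.

**Lemma 2.1:** For rational $K$, a 2-selection can be found in polynomial time, with $|E|\ge n/16$ if it is of type (b).

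**Proof:** If there is no vector of type (a), then $u=(2I-K)^{-1}e>0$ and $Ku\le2u$. The matrix $P_{ij}=K_{ij}u_j/u_i$ is similar to $K$, and its entries sum to at most $2n$.

Color the indices in turn with eight colors. Give $i$ the color that minimizes the sum of $P_{ij}+P_{ji}$ over the earlier $j$ of that color. The entries joining equal colors then sum to at most $n/4$. In at least $n/2$ rows they therefore sum to at most $1/2$. Let $E$ consist of those of these rows that have the most frequent color. ∎

**Lemma 2.2:** Let $K\ge0$ have order at most $n$, let $\rho(K)\le1-1/\Lambda$, and set $G=(I-K)^{-1}$. Then

$$G_{ii}\le\Lambda,\qquad G_{ij}K_{ji}\le\Lambda,\qquad G^2\le\Lambda nG.$$

**Proof:** The first bound follows from $(K^m)_{ii}\le\rho(K)^m$, and the second from $GK\le G$. The entry $G_{ij}$ is the total weight of the walks from $i$ to $j$. Let $\pi_{ik}$ be the weight of the walks from $i$ to $k$ that meet $k$ only at their end. Then $G_{ik}=\pi_{ik}G_{kk}$ and $\pi_{ik}G_{kj}\le G_{ij}$. Hence $G_{ik}G_{kj}\le\Lambda G_{ij}$, and we sum over $k$. ∎

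## 3. Regularity and the Variation of Pivots

**Definition 3.1:** Let $M,q,\nu$ be positive integers. An off-diagonally antitone map $F:[0,1]^n\to R^n$ is *$(M,q,\nu)$-regular* if the following hold.

(a) $F$ is bounded by $M$ and has Lipschitz constant $M$.

(b) For each $j$ we are given a set $\Sigma_j\subset[0,1]$ of at most $\nu$ rational breakpoints, including $0$ and $1$, with denominators at most $M$.

(c) If $x_j\notin\Sigma_j$ for all $j$, then $F$ extends holomorphically to the polydisc $|z_j-x_j|<\operatorname{dist}(x_j,\Sigma_j)/q$. There it is bounded by $M$ and satisfies

$$|\partial_jf_i(z)-\partial_jf_i(x)|\le\tfrac12|\partial_jf_i(x)|,\qquad i\ne j. \tag{3.1}$$

Condition (3.1) is a discrete form of uniform ellipticity. For $F$ analytic near the box, it holds with some $q$ whenever each off-diagonal derivative either vanishes identically or has no zero in the box. No sign condition is placed on the pivots $\partial_if_i$.

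Upper bounds will be certified by a discrete form of Serrin's sweeping principle (see [14]).

**Lemma 3.1:** Let $F$ be continuous and off-diagonally antitone on a box, and let $\gamma$ be a path in the box. If $z\le\gamma(0)$ and $Fz<F\gamma(t)$ for all $t$, then $z<\gamma(t)$ for all $t$.

**Proof:** If $z\le\gamma(t)$ with equality in coordinate $i$, then $f_i(z)\ge f_i(\gamma(t))$, which is excluded. Hence the set of $t$ with $z\le\gamma(t)$ is both open and closed, and the inequality is strict on it. ∎

In the rest of this section and in the next, $M=2^L\ge16$, $\delta=1/M$, and $U$ is the open unit disc. Let $a$ be holomorphic on $U$ and $|t|\le1/4$. Cauchy's estimate gives

$$|a^{(j+1)}(t)|/j!\le2^{j+1}\sup_U|a|. \tag{3.2}$$

The *scale* $r(a,t)$ is the largest $r\le1/4$ such that

$$|a^{(j+1)}(t)|\,r^j/j!\le|a'(t)|+\delta\qquad\text{for all }j\ge1.$$

If $|a|\le M$, then (3.2) shows that $r(a,t)\ge1/(4M^2)$ and that only the indices $j\le2L$ matter. Summing the Taylor series, we have for $\theta<1$

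$$|a'(z)-a'(t)|\le\frac{\theta}{1-\theta}\,(|a'(t)|+\delta)\qquad\text{if }|z-t|\le\theta\,r(a,t). \tag{3.3}$$

The next lemma says that a root can make only few moves comparable to the scale, even though the function changes between moves.

**Lemma 3.2:** Let $a_0,\dots,a_m$ be holomorphic on $U$, real on the real axis, and bounded by $M$. Let $0\ge t_0>\dots>t_m\ge-1/4$ and $0<\theta\le1/100$. Assume:

(i) $a_{k+1}-a_k=W_kb_k$, where $W_k\ge0$ and $b_k$ is holomorphic, real on the real axis, and satisfies $|b_k-1|\le1/2$ on $U$.

(ii) $\sum_k|a_{k+1}(t_{k+1})-a_k(t_k)|\le\delta/100$.

(iii) For each $k<m$ there are $\tilde t\in[t_{k+1},t_k]$ and a holomorphic $\tilde a$, with $|\tilde a-a_k|\le3W_k/2$ on $U$, such that $t_k-t_{k+1}\ge\theta\,r(\tilde a,\tilde t)$.

Then $m\le c_0L^4/\theta$, where $c_0$ is an absolute constant.

**Proof:** Let $\alpha$ be the piecewise linear function with $\alpha(t_k)=a_k(t_k)$. For $t_{k+1}\le t\le t_k$ put

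$$A_t=a_k+\omega(t)b_k,\qquad \omega(t)=\frac{\alpha(t)-a_k(t)}{b_k(t)}.$$

Then $A_{t_k}=a_k$, $A_{t_{k+1}}=a_{k+1}$, $A_t(t)=\alpha(t)$, and $|A_t|\le7M$. The lemma follows from the two inequalities

$$\frac{m\theta}{16}\le\int_{t_m}^{t_0}\frac{dt}{r(A_t,t)}\le O(L^4). \tag{3.4}$$

*The upper bound.* Put $u_j(t)=4^{-j}A_t^{(j+1)}(t)/j!$, so that $|u_j|\le14M2^{-j}$. Differentiating $A_t(t)=\alpha(t)$ gives $\omega'b_k(t)=\alpha'-u_0$. Therefore

$$u_j'=4(j+1)u_{j+1}+\beta_j(\alpha'-u_0),\qquad \beta_j=\frac{4^{-j}b_k^{(j+1)}(t)}{j!\,b_k(t)},$$

and $|\beta_j|\le2$ by (3.2) applied to $b_k-1$. With $D=5L$, the vector $u=(u_0,\dots,u_D)$ thus satisfies

$$u'=(S+B)u+w.$$

Here $S$ is zero except for superdiagonal entries in $[4,4D]$, and $B(t)$ is lower triangular with $\|B\|\le2$. By (ii) and the bound on $u_{D+1}$, we have $\int\|w\|\,dt\le\delta$.

We remove $B$ by a triangular substitution, in the spirit of Pólya's factorization of differential operators [12]. On an interval $J$ of length at most $1/(60D)$, solve

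$$T'=\tilde ST-T(S+B),$$

with $T=I$ at one end. The matrix $\tilde S$ is zero except for the entries $\tilde S_{j,j+1}=S_{j,j+1}T_{jj}/T_{j+1,j+1}$. This choice keeps $T$ lower triangular. As long as $\|T-I\|\le1/3$, the superdiagonal entries of $\tilde S$ lie in $[2,8D]$ and $\|T'\|\le20D$. Hence $\|T-I\|\le1/3$ on all of $J$.

Now $(Tu)'=\tilde S\,Tu+Tw$. Let $v$ solve $v'=\tilde Sv$ with the same initial value as $Tu$. Gronwall's inequality gives $\|v-Tu\|\le2\delta$.

The component $v_D$ is constant, and $v_j'$ is a positive multiple of $v_{j+1}$. By Rolle's theorem, each $v_j$ either vanishes identically or has at most $D-j$ zeros. So each $v_j$ has at most $D$ intervals of monotonicity. With $m_j=|v_j|+\delta$, it follows that $\int_J|v_j'|/m_j=O(DL)$. Since $m_{j+1}/m_j\le1+|v_j'|/m_j$, the function $\mu=\max(1,\max_jm_{j+1}/m_j)$ satisfies $\int_J\mu=O(L^3)$.

Because $T^{-1}$ is lower triangular with norm at most $3/2$,

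$$|u_j|\le3\max_{l\le j}m_l\le3\mu^jm_0\le9\mu^j(|u_0|+\delta),\qquad j\le D.$$

For $j>D$ we have $|u_j|\le\delta$. Hence $1/r(A_t,t)\le36\mu(t)$. Summing over $O(L)$ intervals $J$ gives the upper bound in (3.4).

*The lower bound.* Fix $t\in[t_{k+1},t_k]$, and put $\ell=t_k-t_{k+1}$, $r=r(A_t,t)$ and $p=|A_t'(t)|+\delta$. It suffices to prove $\ell\ge\theta r/16$. Suppose the contrary.

By (3.3), $|A_t'|\le2p$ on $|z-t|\le r/2$. The identity

$$\omega(t)b_k(t_k)=A_t(t_k)-A_t(t)+\alpha(t)-\alpha(t_k)$$

gives $|\omega(t)|\le2(2p\ell+\delta/100)\le0.021p$. The same argument at $t_{k+1}$ gives $|\omega(t)-W_k|\le0.021p$. Thus $|\tilde a-A_t|\le p/10$ on $U$, and $|\tilde a'-A_t'|\le p/5$ on $|z|\le1/2$.

It follows that $|\tilde a'(\tilde t)|+\delta\ge3p/4$, and that $|\tilde a'|\le2.2p$ on $|z-\tilde t|\le r/4$. Cauchy's estimate now gives $r(\tilde a,\tilde t)\ge r/12$. By (iii), $\ell\ge\theta r/12$, a contradiction. ∎

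## 4. The Elimination Process

**Definition 4.1:** A holomorphic map $F$ on $U^n$, real at real points, is *normal of size $M$* if $\|F\|\le M$, if (3.1) holds on $U^n$ with $x=0$, and if $-\partial_jf_i(0)\ge1/M$ for $i\ne j$.

Suppose also that $F0\ge0$ and $M\ge16\Lambda n$, and put $\eta=1/(125\Lambda n)$. A *$\Lambda$-descent* for $F$ is a rational point $y$, joined to $0$ by a path in $[-\eta,0]^n$ on which $F\ge-\delta e$, such that

$$Fy\le\delta e\qquad\text{or}\qquad\|y\|\ge\eta/4.$$

Fix such an $F$. Its derivatives of order $O(L)$ in one variable can be computed to polynomially many places from difference quotients. By the Schwarz lemma and Cauchy's estimate, rational approximations $w_{ij}$ to $-\partial_jf_i(0)$ with relative error $\eta/4$ satisfy

$$|\partial_jf_i(z)+w_{ij}|\le\eta w_{ij},\qquad|\partial_i\partial_jf_i(z)|\le w_{ij}\qquad(\|z\|\le\eta,\ i\ne j). \tag{4.1}$$

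Let $a_{i,y}(t)$ be the value of $f_i$ at $y$ with the $i$th coordinate replaced by $t$. Put

$$Rx=Fx-\delta x,\qquad N=n\left(\lceil c_0L^4\eta^{-3}\rceil+2\right),\qquad\sigma=M^{-c_1}.$$

The absolute constant $c_1$ is so large that $\sigma\le\delta/(1000N^2)$ and that (4.4) below holds. We write $R_i$ for the components of $R$.

**Lemma 4.1:** Let $y\in(-\eta/4,0]^n$ and $\lambda\in[0,\delta]$ be rational, with $Ry\ge-\lambda e$. One can determine a point $z$, joined to $y$ by a path in $[y-\eta e/16,\,y]$ on which $R\ge-(\lambda+\sigma)e$, such that either $Fz\le\sigma e$ or, for a known index $i$,

$$y_i-z_i\ge\eta^3\,r(a_{i,y},y_i). \tag{4.2}$$

Besides polynomial work, this takes at most one $\Lambda$-selection. If the selection is a set $E$, it also takes at most one 2-descent for a normal map of size $M^{O(1)}$ in $n-|E|$ unknowns.

**Proof:** Compute rationals $p_i$ and $r_i$ with

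$$|p_i-\partial_if_i(y)|\le\frac{\eta\delta}{4},\qquad\frac\eta8\le\frac{r_i}{r(a_{i,y},y_i)}\le\frac\eta4.$$

By (3.3),

$$|a_{i,y}'(t)-p_i|\le\eta(|p_i|+\delta)\qquad\text{for complex }|t-y_i|\le r_i. \tag{4.3}$$

*Case 1: some $p_i\le\delta/2$.* Lower $y_i$ by $r_i$. Along the way $a_{i,y}'\le\delta$, so no component of $R$ decreases, and (4.2) holds.

In the remaining cases the right side of (4.3) is at most $3\eta p_i$. Put $K_{ij}=w_{ij}/p_i$ for $i\ne j$ and $K_{ii}=0$, and take a $\Lambda$-selection for $K$. For later use, note that $K_{ij}$ differs from $-\partial_jf_i(y)/\partial_if_i(y)$ by a factor in $[1-5\eta,1+5\eta]$.

*Case 2: the selection is a vector $v$.* Scale it so that $\max_iv_i/r_i=1$. For $0\le t\le1$, moving first coordinate $i$ and then the others gives

$$f_i(y-tv)-f_i(y)\ge tp_i\left[(1-\eta)(Kv)_i-(1+3\eta)v_i\right]\ge0.$$

Take $z=y-v$.

*Case 3: the selection is a set $E$.* Let $C$ be its complement, $G=(I-K_{EE})^{-1}$ and $H=GK_{EC}$. The numbers $p_i$, $r_i$ and $K_{ij}$ $(i\ne j)$ lie between $M^{-O(1)}$ and $M^{O(1)}$. By Lemma 2.2 the entries of $G$ and $H$ are at most $M^{O(1)}$. So for large $c_1$,

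$$\sigma Ge\le r_E/6. \tag{4.4}$$

Choose a rational vector $b\ge0$, indexed by $E$, with $0\le R_i(y)+\lambda-p_ib_i\le\sigma$. Let $\tau$ be the largest number in $[0,1]$ with $\tau Gb\le r_E/6$. Put

$$s_j=\frac1{6n}\min\Big(r_j,\ \min_{i\in E}\frac{r_i}{H_{ij}}\Big)\quad(j\in C),\qquad d=G(K_{EC}s+\tau b+\sigma e).$$

Then $s_j\ge M^{-O(1)}$, $\ \sigma e\le d\le r_E/2$, and $K_{EE}d+K_{EC}s\le d$.

For complex vectors $u$ and $x$, indexed by $E$ and $C$, with $|u|\le2d$ and $|x|\le s$, define

$$\Phi_i(u,x)=\frac{f_i(y+(u,x))-f_i(y)}{p_i},\qquad i\in E.$$

On this polydisc, (4.1) and (4.3) give $|\partial_if_i-p_i|\le3\eta p_i+2p_id_i\le4\eta p_i$ for $i\in E$. Hence

$$\partial_u\Phi=I-K_{EE}+X,\qquad\partial_x\Phi=-K_{EC}+Y,$$

where $|X|\le Z:=4\eta(I+K_{EE})$ and $|Y|\le\eta K_{EC}$. Lemma 2.2 gives $GZG\le8\eta G^2\le0.064\,G$. By the Neumann series, all $X$ and $Y$ with these bounds satisfy

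$$|(I-K_{EE}+X)^{-1}-G|\le0.07\,G,\qquad|(I-K_{EE}+X)^{-1}(K_{EC}-Y)-H|\le0.1\,H. \tag{4.5}$$

We also have $GZd\le0.064\,d$. Therefore, for $0\le t\le\tau$, the map

$$u\mapsto u-G\,(\Phi(u,x)+tb) \tag{4.6}$$

is a contraction in the maximum norm weighted by $d$, and its values are bounded by $(1+0.128+\eta)d$. Its fixed point $u(x,t)$ solves $\Phi=-tb$. It is continuous, holomorphic in $x$, and real for real $x$.

Apply (4.5) to the derivatives of $\Phi$, and to their averages along the segment from the origin to $(u,x)$. This gives

$$|\partial_xu-H|\le0.1H,\qquad\text{and}\qquad-u(x,t)\ge0.9\,(H|x|+tGb)\ \text{ for real }x\le0. \tag{4.7}$$

Write $z(x,t)=y+(u(x,t),x)$. For real $x\le0$ we have $z(x,t)\le y$. Consequently $R_i(z(x,t))\ge R_i(y)-tp_ib_i\ge-\lambda$ for $i\in E$. If $t=1$, then also $f_i(z(x,1))=f_i(y)-p_ib_i\le\sigma$ for $i\in E$.

First follow the path $z(0,t)$, $0\le t\le\tau$. On it $R_C\ge R_C(y)$, by antitonicity. If $\tau<1$, then by (4.7) some coordinate $i$ has dropped by at least $0.15r_i$, which gives (4.2). If $\tau=1$ and $C$ is empty, then $Fz\le\sigma e$ at the end of the path.

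Otherwise, with $s\zeta$ denoting the componentwise product, define

$$\tilde F\zeta=F_C(z(s\zeta,1))-\delta y_C+\lambda e,\qquad\zeta\in U^C.$$

Then $\tilde F0\ge0$ and $\|\tilde F\|\le2M$. For $k\ne j$, (4.1) and (4.7) show that $\partial_k\tilde f_j$ equals

$$-s_k\Big(w_{jk}+\sum_{i\in E}w_{ji}H_{ik}\Big)$$

up to a relative error of $0.11$. Hence $\tilde F$ is normal of some size $M'=M^{O(1)}$, and we may take $M'\ge1/\sigma$.

Take a 2-descent $\zeta$ for $\tilde F$, and lift its path by $\zeta\mapsto z(s\zeta,1)$. On the lifted path $R_C\ge\tilde F-\lambda e\ge-(\lambda+\sigma)e$. Let $z$ be its endpoint. The constant $\eta$ belonging to this descent is at least ours. So if $\|\zeta\|<\eta/4$, then $\tilde F\zeta\le\sigma e$, and hence $Fz\le\sigma e$.

If instead $|\zeta_j|\ge\eta/4$, let $i\in E\cup\{j\}$ be the index attaining the minimum that defines $s_j$. By (4.7), $y_i-z_i\ge0.9\,\eta r_i/(24n)$. This implies (4.2). ∎

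**Lemma 4.2:** A $\Lambda$-descent is obtained by at most $N$ applications of Lemma 4.1, each followed by polynomial work.

**Proof:** Start with $y=0$ and $\lambda=0$. We maintain a path from $0$ to $y$ on which $R\ge-\lambda e$. The coordinates of $y$ are kept as multiples of a fixed unit $\eta M^{-O(1)}$. One cycle has two steps.

1. Apply Lemma 4.1. Round $z$ downward to a new $y$, so finely that $F$ and $R$ change by at most $\sigma$ along the segment. Increase $\lambda$ by $2\sigma$. Stop if the lemma gave $Fz\le\sigma e$, or if $\|y\|\ge\eta/4$.
2. Make a Gauss-Seidel step at the index $i$ of (4.2). That is, lower $y_i$ if necessary, keeping $R_i\ge0$ during the motion, until $R_i\le\sigma$. Stop if $y_i$ reaches $-\eta/4$.

In step 2 the other components of $R$ do not decrease. To carry it out, approximate $R_i$ on $[-\eta,0]$ within $\sigma/8$ by a rational polynomial $P$ of degree $O(L)$. Then locate the largest $t\in[-\eta/4,y_i]$ with $P(t)\le\sigma/2$, if there is one, and round it upward. Real root isolation does this in polynomial time [1].

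Suppose $N$ cycles are completed without a stop. Then some index $i$ is used in step 2 at least $m+1$ times, with $m>c_0L^4\eta^{-3}$. Let $y^0\ge\dots\ge y^m$ be the points produced by these steps. Put $a_k=a_{i,y^k}$ and $t_k=y_i^k$. We check the hypotheses of Lemma 3.2 with $\theta=\eta^3$.

By (3.1), (i) holds with $W_k=\sum_{j\ne i}|\partial_jf_i(0)|\,(y_j^k-y_j^{k+1})$. Since $-2N\sigma\le a_k(t_k)-\delta t_k\le\sigma$, the sum in (ii) is at most $\delta\eta/4+3N^2\sigma\le\delta/100$. For (iii), take $\tilde a=a_{i,y}$ and $\tilde t=y_i$, where $y$ is the starting point of the cycle that produced $y^{k+1}$. Then $y^{k+1}\le y\le y^k$, and (4.2) applies. Lemma 3.2 now contradicts the size of $m$.

So the process stops within $N$ cycles. Along the whole path $F\ge-(2N\sigma+\delta\eta)e\ge-\delta e$. At the end, either $Fy\le2\sigma e$ or $\|y\|\ge\eta/4$. ∎

**Theorem 4.1:** Let $F$ be normal of size $M=2^L\ge32n$, with $F0\ge0$. Then a 2-descent can be computed at cost $(nL)^{O(\log2n)}$.

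**Proof:** Use the selections of Lemma 2.1. Each recursive call has at most $15/16$ as many unknowns, so the depth is $O(\log2n)$. The logarithm of the size grows by a constant factor per level, and hence never exceeds $Ln^{O(1)}$.

A value of $\tilde F$ is obtained to $k$ places from $O(k+L)$ steps of (4.6), each using one value of $F$ to $k+O(L)$ places. Thus all precisions remain $(nL)^{O(1)}$. By Lemma 4.2, each level multiplies the work and the number of evaluations by $(nL)^{O(1)}$. ∎

## 5. Convergence Theorems

The main result does not require (1.1).

**Theorem 5.1:** Let $F$ be $(M,q,\nu)$-regular, let $0<\varepsilon<1$, and put $L=\log(16Mq\nu n/\varepsilon)$. At cost

$$q\nu\,(nL)^{O(\log2n)} \tag{5.1}$$

one can either establish that $F$ has no subsolution in $[0,1]^n$, or compute $y\in[0,1]^n$ such that

(a) $z\le y$ for every subsolution $z$;

(b) $Fy\le\varepsilon e$;

(c) $f_i(y)\ge0$ whenever $y_i<1$.

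**Proof:** We may assume that $\varepsilon$ is a power of two. Put $\beta=\varepsilon/(8M)$ and

$$\hat f_i(x)=f_i(x)+\frac{2M}\beta\,(x_i-1+\beta)_++\frac\varepsilon{8n}\sum_{j\ne i}(1-x_j). \tag{5.2}$$

After $1-\beta$ is added to each $\Sigma_j$, the map $\hat F$ is $(\hat M,q,\nu+1)$-regular with $\hat M=(2M/\varepsilon)^{O(1)}$. Moreover $\hat Fe\ge e$. If $z$ is a subsolution of $F$, then $z'=\min(z,(1-\beta)e)$ satisfies $\hat Fz'\le\varepsilon e/4$.

Starting from $y=e$ and $\lambda=0$, we build a path on which $\hat F\ge(\varepsilon/2-\lambda)e$. Let $\alpha$ be the largest power of two with $2\alpha\hat Mn(\nu+1)\le\varepsilon/16$. There are two kinds of step.

*Crossing a breakpoint.* If $|y_j-a|<\alpha$ for some $a\in\Sigma_j$, lower $y_j$ to $\max(a-\alpha,0)$ and add $2\alpha\hat M$ to $\lambda$. Stop if $y_j=0$. This happens at most once for each pair $(j,a)$, so these steps contribute at most $\varepsilon/16$ to $\lambda$.

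*Descending within a cell.* Otherwise all the distances $D_j=\operatorname{dist}(y_j,\Sigma_j)$ are at least $\alpha$. Choose powers of two $s_j\in[D_j/2q,\,D_j/q]$. The map

$$\zeta\mapsto\hat F(y+s\zeta)-(\varepsilon/2-\lambda)e$$

is nonnegative at $0$. It is normal of size $M_1=2^{O(L)}$, the last term of (5.2) providing the lower bound on the off-diagonal derivatives. Compute a 2-descent $\zeta$, replace $y$ by $y+s\zeta$, and add $1/M_1$ to $\lambda$. Stop if $\|\zeta\|<\eta/4$.

Each descent that is not final lowers some $y_j$ by at least $\eta D_j/(8q)$. If $a<y_j<b$ are the adjacent breakpoints, then $\log\frac{b-y_j}{y_j-a}$ increases by at least $\eta/(16q)$. At the start of a descent this quantity has modulus at most $\log(1/\alpha)$. Hence there are $O(n\nu q\eta^{-1}\log(1/\alpha))$ descents, which gives (5.1). We take $M_1$ so large that they contribute at most $\varepsilon/16$ to $\lambda$.

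Thus $\hat F\ge3\varepsilon e/8$ on the whole path. By Lemma 3.1, the final point satisfies $z'<y$ for every subsolution $z$. If some $y_j=0$, there is therefore no subsolution.

Otherwise $\hat Fy\le3\varepsilon e/4$, and we return $\bar y=\min(y+\beta e,e)$. Property (a) follows from $z\le z'+\beta e$. Property (b) follows from $F\le\hat F$ and $\|F\bar y-Fy\|\le\varepsilon/8$. If $\bar y_i<1$, the middle term of (5.2) vanishes at $y$, so $f_i(\bar y)\ge3\varepsilon/8-\varepsilon/8-\varepsilon/8>0$. ∎

**Corollary 5.1:** If $F$ is regular and satisfies (1.1), then (1.2) is achieved at cost (5.1).

Indeed, if $y_i=1$, then $f_i(y)\ge f_i(e)\ge0$. Applying the corollary to $-F(e-x)$ gives the corresponding lower bound for the minimal solution, and hence an enclosure of all solutions.

We also obtain two statements about true errors.

**Corollary 5.2:** Let $F$ be regular.

(a) The critical load $\lambda^*=\min_x\max_if_i(x)$, the minimum being over the box, can be computed within $\varepsilon$ at cost (5.1).

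(b) Suppose $F0\le0$, and let $y^*(\lambda)$ be the greatest solution of $Fx\le\lambda e$ in the box. Apply Theorem 5.1 to $F-\lambda e$ with $\varepsilon=4^{-k}/n$. Then $\|y-y^*(\lambda)\|\le2^{-k}$ for all $\lambda\in[0,1]$ outside a set of measure at most $2^{-k}$.

**Proof:** A run on $F-\lambda e$ with tolerance $\varepsilon/3$ shows either $\lambda^*>\lambda$ or $\lambda^*\le\lambda+\varepsilon/3$. So (a) follows by bisection.

For (b), we have $y^*(\lambda)\le y\le y^*(\lambda+\varepsilon)$. Since $y^*(\cdot)$ is isotone with values in the box,

$$\int_0^1\sum_i\big(y_i^*(\lambda+\varepsilon)-y_i^*(\lambda)\big)\,d\lambda\le n\varepsilon.$$

Markov's inequality completes the proof. ∎

## 6. Application to Mildly Nonlinear Equations

Consider first

$$f_i(x)=\sum_ja_{ij}x_j+g_i(x_i),\qquad a_{ij}\le0\ \ (i\ne j). \tag{6.1}$$

Here (3.1) is automatic. Theorem 5.1 therefore applies to continuous piecewise polynomials $g_i$ of any degree, and to analytic functions such as $\pm e^u$ and $\sin u$. The matrix $A=(a_{ij})$ need not be symmetric, sparse or nonsingular. For piecewise polynomials with rational data of total length $S$, the running time is $(S+\log(1/\varepsilon))^{O(\log2n)}$.

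Since (5.1) is linear in $\nu$, apart from logarithms, we also obtain the optimal exponent under finite smoothness.

**Corollary 6.1:** Fix $k\ge1$. Let (6.1) satisfy (1.1), with $\|A\|\le M$ and $|g_i^{(j)}|\le1$ for $0\le j\le k$. Then (1.2) is achieved at cost

$$C_k\,\varepsilon^{-1/k}\,\big(n\log(16M/\varepsilon)\big)^{O(\log2n)}.$$

Every deterministic method needs $\Omega(\varepsilon^{-1/k})$ evaluations, even for $n=1$.

**Proof:** Interpolation on $O(\varepsilon^{-1/k})$ equal intervals, followed by a shift, gives continuous piecewise polynomials $\tilde g_i$ with $g_i-\varepsilon/2\le\tilde g_i\le g_i$. The point $y^*$ is a subsolution of the modified system. Theorem 5.1, applied to that system with tolerance $\varepsilon/2$, gives (1.2) as in Corollary 5.1.

For the lower bound take $f(x)=3\varepsilon x$, for which (1.2) forces $y\le1/3$. With too few evaluations, some interval of length $C_k\varepsilon^{1/k}$ in $[1/2,1]$ is not sampled. Subtracting a smooth bump of height $3\varepsilon$ there makes $y^*\ge1/2$ without changing the output. ∎

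We turn to the problem $\Delta u=\varphi(u,u_s,u_t)$ on the unit square. In [10, Section 6] it is treated for convex $\varphi$ with $\varphi_u\ge0$. Let $1/h$ be an integer, let the boundary values lie in $[0,1]$, and let $D_1,D_2$ be the central difference quotients. At the interior grid points put

$$f_i(x)=4x_i-\sum_{j\text{ adjacent to }i}x_j+h^2\varphi_i\big(x_i,(D_1x)_i,(D_2x)_i\big). \tag{6.2}$$

We assume, for some $m\ge1$, that each $\varphi_i$ is holomorphic within distance $1/m$ of $[0,1]\times R^2$ and real at real points. We also assume that its first derivatives there, and $|\varphi_i(0,0,0)|$, are bounded by $m$.

**Theorem 6.1:** If $hm\le1/4$ and (6.2) satisfies (1.1), then (1.2) is achieved at cost $C(m)\,\big(h^{-1}\log(2/\varepsilon)\big)^{c}$, where $c$ is an absolute constant.

**Proof:** For adjacent $i,j$, the derivative $-\partial_jf_i$ is within $hm/2$ of $1$, also at complex points. The other off-diagonal derivatives vanish. Hence $F$ is $(O(1),\lceil m/h\rceil,2)$-regular.

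*A strict supersolution.* An approximate evaluation shows either that $Fe\le\varepsilon e$, in which case we return $e$, or that some $f_i(e)\ge\varepsilon/2$. In the second case take $n$ steps of the isotone iteration $y\mapsto y-Fy/8$ from $e$. Each step multiplies the residual by a nonnegative matrix whose diagonal and adjacent entries exceed $1/16$. After rounding upward, we have $y^0\ge y^*$ with $Fy^0\ge\varepsilon'e$, where $\varepsilon'=16^{-n}\varepsilon/4$.

Now run the proof of Theorem 5.1 from $y^0$, with tolerance $\varepsilon'$. The middle term of (5.2) and the shifts by $\beta$ are no longer needed, and we omit them. It remains to show that the descents can be computed in polynomial time.

*Removing one grid point.* At a point of the box, let $B$ be the Jacobi matrix of $\hat F'$. Thus $B_{ij}=-\partial_j\hat f_i/\partial_i\hat f_i$ for $i\ne j$, and $B_{ii}=0$. Let $E=\{2,\dots,n\}$. We claim that

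$$\rho(B_{EE})\le(1-\gamma)\rho(B),\qquad\gamma=c'h^{26}. \tag{6.3}$$

Here and below, $c'$ and $C$ denote positive constants depending only on $m$.

Let $P$ be the transition matrix of the walk that stays put with probability $1/2$, moves to each neighbor with probability $1/8$, and is killed at the boundary. Its normalized eigenvectors are $\psi_{kl}=2h\sin k\pi s\,\sin l\pi t$. They satisfy $|\psi_{kl}|\le kl\,\psi_{11}$ and $\psi_{11}\ge8h^3$. Its eigenvalues satisfy $\mu_{11}=\cos^2(\pi h/2)$ and

$$0\le\mu_{kl}\le\mu_{11}-h^2(k^2+l^2-2)/2.$$

For $T=4h^{-2}$, the other terms in the spectral expansion of $(P^T)_{ij}$ therefore total less than half of the first. This gives $(P^T)_{ij}\ge c'h^6$.

Put $Q=(I+B)/2$. The terms of order $h$ cancel between opposite neighbors, so the row sums of $Q$ are at most $1+Ch^2$. For the same reason $Q_{ij}\ge P_{ij}\chi_{ij}$, with positive factors $\chi_{ij}=1+O(h)$ such that $\sum_jP_{ij}/\chi_{ij}\le1+Ch^2$. The Cauchy-Schwarz inequality over walks of length $T$ gives

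$$c'h^{12}\le\big((P^T)_{ij}\big)^2\le C\,(Q^T)_{ij}.$$

Also $(Q^{2T})_{ij}\le C$. Discarding the walks that are at point $1$ at time $T$, we find

$$\big((Q_{EE})^{2T}\big)_{ij}\le(Q^{2T})_{ij}-(Q^T)_{i1}(Q^T)_{1j}\le(1-c'h^{24})(Q^{2T})_{ij}.$$

Hence $\rho(Q_{EE})\le(1-c'h^{26})\rho(Q)$, which implies (6.3).

*The descents.* Use $\Lambda$-descents with $\Lambda=\lceil3/\gamma\rceil$, enlarging $M_1$ accordingly. Up to a diagonal similarity, the matrix $K$ of Lemma 4.1 is entrywise within factors $1\pm5\eta$ of a matrix $B$ as above. By (6.3), if $\rho(K)<1+1/\Lambda$, then $\rho(K_{EE})\le1-1/\Lambda$.

So whenever there is no selection of type (a), we may select $E$, and the recursive call has a single unknown. Lemma 4.2 and Theorem 4.1 with $n=1$ bound the total cost by a fixed polynomial in $n$, $q$, $\Lambda$ and $\log(1/\varepsilon')$. ∎

## 7. Lower Bounds and a Dichotomy

The iterations of [10, Theorem 4.1] have the form $y^{k+1}=y^k-B_kFy^k$, starting from the upper corner. They assume $Fy-Fx\le A(y)(y-x)$ for $x\le y$, and $B_k\ge0$ is a subinverse of $A(y^k)$. Their iterates stay in the box and satisfy $Fy^k\ge0$. No choice of $A$ and $B_k$ makes them fast.

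**Theorem 7.1:** Let $0<\varepsilon<1$, and on $[1,3]\times[1,9]$ let

$$f_1=x_1^2-x_2,\qquad f_2=\sqrt{x_2}-x_1+3\varepsilon(\sqrt{x_2}-1).$$

Every such iteration needs at least $1/(12\sqrt\varepsilon)$ steps to reach $Fy^k\le\varepsilon e$.

**Proof:** For $0\le t\le1$ we have $F(y^k-tB_kFy^k)\ge(I-tA(y^k)B_k)Fy^k\ge0$. So each step is a segment in the set $\{F\ge0\}$. On that set $0\le x_1-\sqrt{x_2}\le6\varepsilon$, and hence $0\le f_1\le36\varepsilon$.

If $x_1$ changes by $d$ along a segment, the second difference of $f_1$ at its ends and midpoint is $d^2/2$. Thus $d\le12\sqrt\varepsilon$. Finally, $0\le Fx\le\varepsilon e$ forces $x_1-\sqrt{x_2}\le\varepsilon/2$ and $\sqrt{x_2}\le3/2$, so that $x_1\le2$. ∎

The hardness results use an encoding of satisfiability by Chebyshev polynomials $T_k$. This is a known device; compare [11].

**Lemma 7.1:** From a 3-CNF formula one can construct, in polynomial time, a straight-line program for a polynomial $P(t)$. The program consists of rational affine combinations and squarings, and its coefficients and its intermediate values on $[0,1]$ are polynomially bounded. If the formula is unsatisfiable, then $P\le-1/2$ on $[0,1]$. If it is satisfiable, then $P(t)\ge1/4$ for some $t\in[1/2,3/4]$.

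**Proof:** Let $m$ bound the numbers of variables and clauses. Let $Q(u)$ be the sum, over the clauses, of the products of factors $(1\mp u_k)/2$ that indicate violation. Then $Q$ is multilinear and counts the violated clauses at the vertices of $[-1,1]^m$.

Let $J$ be the least power of two above $100m$. Put $u_k(t)=T_{J^k}(2t-1)$ and $P=\frac12-Q(u(t))$. The $u_k$ are computed by iterating $2u^2-1$, and products are differences of squares. In the unsatisfiable case, $Q\ge1$ on the whole cube.

Suppose $u_k=(-1)^{b_k}$, with $b_k\in\{0,1\}$, satisfies the formula. Choose an integer $l$ such that $\theta=2l/J+\sum_kb_kJ^{-k}$ lies in $[1/3,1/2]$, and put $2t-1=\cos\pi\theta$. Then $|u_k(t)-(-1)^{b_k}|\le\pi/(J-1)$, so $Q(u(t))\le1/4$. ∎

The next theorem shows that the exceptional set in Corollary 5.2(b) matters.

**Theorem 7.2:** For systems (6.1) satisfying (1.1), with the $g_i$ taken from a fixed list of four piecewise analytic functions, it is NP-hard to distinguish $y^*=0$ from $y_1^*\ge1/2$.

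**Proof:** The functions $\psi_\pm(x)=x\pm(x^2-x)/4$ are increasing bijections of $[0,1]$, and their inverses are analytic near $[0,1]$. Write $t=x_1$ and $c=t/2$. Each further unknown is defined from earlier ones by an equation of one of the forms

$$x_i-\sum_{j<i}b_{ij}x_j=0\quad\Big(b_{ij}\ge0,\ \sum_jb_{ij}\le1\Big),\qquad\qquad\psi_\pm^{-1}(x_i)-x_j=0.$$

Every unknown thus becomes a function of $t$ with values in $[0,1]$.

Call $v(t)$ *represented* if $c+v$ and $c-v$ occur among these functions. The function $t/2$ can be represented. So can any linear combination of represented functions whose coefficients have absolute sum at most $1$, the remaining weight being put on $c$. The identity

$$\tfrac14\psi_\pm(c+v)+\tfrac14\psi_\pm(c-v)+\tfrac12\psi_\mp(c)=c\pm v^2/8$$

represents $v^2/8$.

Arrange the program of Lemma 7.1 in layers, starting from $(1,t)$, so that each value, including the constant $1$, is a quadratic form in the preceding layer. The pair $(t/32)(1,t)$ can be represented. By induction, so can layer $l$ multiplied by $\gamma_lt^{2^l}$, for some $\gamma_l>0$ that need never be written down. Hence, with polynomially many equations, we obtain $x_n=c+\gamma t^dP(t)$ with $\gamma>0$ and $d\ge1$.

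Complete the system by $f_1=t/2+2(t-3/4)_+-x_n$. Then $F0=0\le Fe$. When the other equations hold, $f_1=2(t-3/4)_+-\gamma t^dP(t)$. In the unsatisfiable case the only solution is $0$. In the satisfiable case there is a subsolution with $t\ge1/2$. ∎

Finally we consider the role of (3.1). Fix a nonconstant rational polynomial $\phi$ that is nondecreasing on $[-1,1]$. On $[0,1]^n$ consider the network equations

$$f_i(x)=\sum_ja_{ij}x_j+\sum_{j\ne i}c_{ij}\,\phi(x_i-x_j)+g_i(x_i), \tag{7.1}$$

with rational data, polynomials $g_i$, $c_{ij}\ge0$, and $a_{ij}\le0$ for $i\ne j$.

**Theorem 7.3:** Given (7.1) and $\varepsilon$ in binary, consider the problem of distinguishing "$Fx\le0$ has a solution in the box" from "$Fx\le\varepsilon e$ has none". If $\phi'$ has no zero in $(-1,1)$, this problem is solvable in quasi-polynomial time. Otherwise it is NP-hard.

**Proof:** In the first case $\phi'(z)=(1-z)^a(1+z)^b\chi(z)$, with $\chi>0$ on $[-1,1]$. Moreover,

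$$1-|x_i-x_j|\ge\operatorname{dist}(x_i,\{0,1\})+\operatorname{dist}(x_j,\{0,1\}).$$

So on the polydiscs of Definition 3.1, each factor of $\phi'(x_i-x_j)$ changes by a relative amount $O(1/q)$. Hence (3.1) holds with $q$ depending only on $\phi$, and Theorem 5.1 applies.

In the second case, for some $z_0\in(-1,1)$,

$$\phi(z_0+z)-\phi(z_0)=\kappa z^p+O(z^{p+1}),$$

where $\kappa>0$ and $p\ge3$ is odd. The polynomial $v^2$ is a linear combination of $v^p,(v+1)^p,\dots,(v+p)^p$. We may therefore rewrite the program of Lemma 7.1 as a sequence $v_1=t,v_2,\dots,v_S=P$ of affine combinations and $p$th powers.

Let $t=x_1$. Choose an increasing affine function $c(t)$ such that $c$ and $c+z_0$ stay inside $(0,1)$ for $0\le t\le1$. For a small $\theta>0$ we introduce unknowns $X_l^\pm=c+\theta^lV_l^\pm$, with $V_l^\pm$ approximating $\pm v_l$. We start with $X_1^\pm=c\pm\theta t$.

An affine step $v_l=\alpha_0+\sum_k\alpha_kv_k$ is represented by the linear equations

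$$X_l^\pm=c\pm\theta^l\alpha_0+\sum_k\theta^{l-k}|\alpha_k|\,\big(X_k^{\pm\operatorname{sgn}\alpha_k}-c\big).$$

For small $\theta$, the right side is nondecreasing in $t$ and in the $X_k^\pm$.

For a step $v_l=v_k^p$ we use auxiliary unknowns $Y^\pm$, with

$$\kappa\theta^{kp-l}(Y^\pm-c-z_0)+\phi(Y^\pm-X_k^\pm)-\phi(z_0)=0,\qquad X_l^\pm=Y^\pm-z_0.$$

This reads $V_l^\pm=W^p\,(1+O(\theta|W|))$, where $W=V_k^\pm-\theta^{l-k}V_l^\pm$.

Each step multiplies the earlier errors by a polynomial in the input length, and adds $\theta$ times such a polynomial. For a suitable $\theta$ with polynomially many bits, these equations therefore have a solution in the box for each $t$, and $|V_S^+-P(t)|\le1/8$. Complete the system by $f_1=c-X_S^+$.

A satisfiable formula gives a subsolution. For an unsatisfiable formula, $f_1\ge3\theta^S/8$ whenever the other equations hold. Let $\mu\le1$ be a lower bound for the linear coefficients of the unknowns being defined. If $Fx\le\varepsilon e$, then by induction and monotonicity each unknown exceeds its exact value for $t=x_1$ by at most $n\varepsilon/\mu$. For $\varepsilon\le\mu\theta^S/(8n)$ this gives $f_1(x)\ge\theta^S/4>\varepsilon$, a contradiction.

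Finally, subtract $\varepsilon/2$ from every $f_i$, and round the coefficients to rationals, keeping their signs, so that $F$ changes by at most $\varepsilon/4$. The result is an instance of (7.1) that separates the two cases with tolerance $\varepsilon/4$. ∎
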